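\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sK}{\mathsf{K}}
\DeclareMathOperator{\osc}{osc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Shock dissipation and the robustness of delayed output feedback\\ for networks of scalar conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
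\maketitle

\begin{abstract}
We consider a loop of two scalar conservation laws with the same genuinely nonlinear flux, a reflection gain $r>0$, and anti-located control and observation, closed by the dead-beat delayed feedback. For $r>1/2$ its linearization violates Silkowski's robustness condition, a defect which earlier work repairs by adding diffusion. We prove that the nonlinearity has a stabilizing effect of its own. For $r<2$, small entropy solutions decay exponentially in $L^\infty$. The estimate is uniform with respect to a small second-order viscosity $\eta\geq0$, and a small velocity error $\eps$ leaves a residual of size at most $C(|\eps|-c\sqrt\eta)_+$. The threshold is sharp: the inviscid loop is unstable for $r>2$. The margin predicted by the linear viscous theory, which is $\ln(2)$ for $r=1$ and stays positive up to $r=4$, holds with uniform constants for data of size $c\sqrt\eta$ and on no larger scale. These results rest on a sharp inequality for the Burgers semigroup and on a necessary and sufficient condition for the local exponential stability of linearly coupled networks of genuinely nonlinear scalar laws with delays.
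\end{abstract}

\section{Introduction}

When a hyperbolic system is actuated at one end and observed at the other, a stabilizing controller usually has to reproduce the travel time of the waves, and the closed loop may not survive the smallest error in that time. For linear transport equations coupled by a boundary matrix $K$, stability is robust with respect to the velocities exactly when Silkowski's condition $\rho_0(K)<1$ holds, where $\rho_0(K)$ is the largest spectral radius of $DK$ over diagonal unitary matrices $D$, see \cite[Chapter~9]{HV} and \cite[Chapter~3]{BC}. In a nonlinear system the velocities vary with the state, so this condition looks like a minimal requirement. Indeed, the usual dissipativity conditions for classical solutions \cite{Li,CBA,CN}, for $BV$ solutions \cite{CEGGP} and for bounded entropy solutions \cite{BCH26} ask that a weighted norm of the boundary coupling be less than one, and they all imply it.

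Bastin, Coron and Hayat \cite{BCH23} examined a loop of two transport equations closed by a dead-beat delayed feedback, for which $\rho_0=\sqrt2$. They found that a small viscosity makes the spectrum robust, with a margin of at least $\ln(2)$ in the limit. They proved the optimality of this margin for a fluid model in \cite{BCH25}. Cerpa and Labra \cite{CL} obtained the same sharp margin with a fourth-order diffusion. A related remedy is to filter the control, see \cite{MBA}. The question behind \cite{BCH23,BCH25,CL} is whether the fragility belongs to the feedback or to the idealized model. These three papers answer it for linear equations and at the level of the spectrum. They leave aside the other idealization, namely the linearization, which is the more serious one as soon as the amplitude is large compared with the diffusive scale.

Here we keep the nonlinearity and allow shocks. We show that, for a genuinely nonlinear flux, the dead-beat feedback stabilizes the loop locally and exponentially in $L^\infty$ \emph{without any diffusion}. Thus Silkowski's condition is not necessary for the stability of entropy solutions. The instability caused by a velocity error $\eps$ saturates at an amplitude $O(|\eps|)$, and it disappears if a second-order viscosity $\eta\geq C\eps^2$ is present. The estimates concern the whole state and hold on a ball independent of $\eta$. To measure the effect we insert a reflection gain $r$, equal to one in \cite{BCH23,CL}. Silkowski's condition is then $r<1/2$, and the linear viscous computation gives $r<4$. We prove that the nonlinear threshold is $r=2$, so that neither linear model predicts it. The correct first approximation is a recursion in which each channel is replaced by a Burgers semigroup. For a general class of networks of genuinely nonlinear scalar laws, we prove that the stability of this recursion is equivalent to local exponential stability.

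The description of small, rapidly varying waves by Burgers equation comes from weakly nonlinear geometric optics \cite{DM}, and the use of a scale-invariant approximation to decide stability is familiar for ordinary differential equations \cite{Ros}. The inviscid case of our key inequality is a homogeneity estimate in the spirit of B\'enilan and Crandall \cite{BeC}. We use the formulas of Cole--Hopf and Hopf--Lax and Oleinik's inequality as found in \cite{Daf,Ev}, and the stability and uniqueness of viscosity solutions \cite{CIL}.

Section~\ref{sec:main} contains the statements. The criterion for networks is proved in Section~\ref{sec:network}. It is applied to the loop in Section~\ref{sec:stab}, and Section~\ref{sec:sharp} establishes sharpness. Section~\ref{sec:concl} discusses what remains open. Auxiliary lemmas are proved in the Appendix.

\section{The control system and main results}\label{sec:main}

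Let $F$ be a smooth flux such that
\begin{equation}\label{flux}
F(0)=0,\qquad F'(0)=1,\qquad \kappa:=F''(0)\neq0 .
\end{equation}
Our results concern small solutions, so we modify $F$ away from $0$ and assume $\frac34\leq F'\leq\frac54$ on $\R$. Given a gain $r>0$, a viscosity $\eta\in[0,1]$ and velocity errors with $|\eps|:=\max_j|\eps_j|\leq\frac14$, the plant is
\begin{equation}\label{plant}
\begin{cases}
\partial_ty_j+\partial_x\big(F(y_j)+\eps_jy_j\big)=\eta\,\partial_x^2y_j, & t>0,\ x\in(0,1),\ j=1,2,\\
y_1(t,0)=r\,y_2(t,1)+U(t),\quad y_2(t,0)=y_1(t,1), & t>0,\\
\eta\,\partial_xy_j(t,1)=0, & t>0,\ j=1,2,\\
Y(t)=y_1(t,1), & t>0.
\end{cases}
\end{equation}
It is closed by the dead-beat feedback
\begin{equation}\label{feedback}
U(t)=-r\,Y(t-1).
\end{equation}
For $r=1$, the linearization at $0$ is the closed loop of \cite{BCH23}.

This loop is a particular case of the following network. There are $d$ channels, with lengths $\tau_j>0$ and fluxes $F_j$ as in \eqref{flux}, and we put $\kappa_j:=F_j''(0)$. Given delays $0\leq h_1,\dots,h_m\leq h$ and real $d\times d$ matrices $K_i$, consider
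\begin{equation}\label{network}
\begin{cases}
\partial_ty_j+\partial_x\big(F_j(y_j)+\eps_jy_j\big)=\eta\,\partial_x^2y_j\ \text{ in }(0,\tau_j),\qquad \eta\,\partial_xy_j(t,\tau_j)=0,\\
y(t,0)=\sum_{i=1}^mK_i\,y^{\rm out}(t-h_i),\qquad y^{\rm out}_j(t):=y_j(t,\tau_j).
\end{cases}
\end{equation}
The data are $y(0,\cdot)$ and the restriction of $y^{\rm out}$ to $(-h,0)$, both bounded. We measure the state by
\[
E(t):=\max_j\max\big\{\|y_j(t,\cdot)\|_{L^\infty(0,\tau_j)},\ \|y_j^{\rm out}\|_{L^\infty(t-h,t)}\big\}.
\]
For $\eta=0$, solutions are entropy solutions with strong boundary traces. They exist globally and are unique by the method of steps of \cite[Section~4]{BCH26}, which is unaffected by the delays. For $\eta>0$, see Appendix~\ref{app:growth}. We call the system \emph{locally exponentially stable} if there are $C,\alpha,\delta>0$ such that $E(0)\leq\delta$ implies
\begin{equation}\label{les}
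E(t)\leq Ce^{-\alpha t}E(0),\qquad\forall t\geq0 .
\end{equation}

\begin{theorem}[Stability and robustness]\label{thm:stab}
Consider the loop \eqref{plant}, \eqref{feedback} under assumption \eqref{flux}.
\begin{enumerate}[itemsep=1pt]
\item Let $0<r<2$ and $0<\alpha<\frac14\ln(2/r)$. There are $C,c,\delta>0$ such that, whenever $0\leq\eta\leq\delta$, $|\eps|\leq\delta$ and $E(0)\leq\delta$,
\begin{equation}\label{robust}
E(t)\leq Ce^{-\alpha t}E(0)+C\big(|\eps|-c\sqrt\eta\,\big)_+,\qquad\forall t\geq0 .
\end{equation}
\item Let $0<r<4$ and $0<\alpha<\frac12\ln(4/r)$. There are $C,c,\delta>0$ such that \eqref{les} holds whenever $0<\eta\leq\delta$ and $E(0)+|\eps|\leq c\sqrt\eta$.
\end{enumerate}
\end{theorem}

For $r=1$, item 2 turns the spectral margin $\ln(2)$ into a decay estimate for the state, on a ball which shrinks with $\eta$. The next theorem shows that it has to shrink, and that the range of $r$ and the order of the residual in item 1 are optimal.

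\begin{theorem}[Sharpness]\label{thm:sharp}
Consider the loop \eqref{plant}, \eqref{feedback} under assumption \eqref{flux}.
\begin{enumerate}[itemsep=1pt]
\item If $r>2$, $\eta=0$ and $\eps=0$, the origin is unstable: there are $c>0$ and solutions with $E(0)$ arbitrarily small and $\sup_tE(t)\geq c$.
\item Let $\eps=0$, $0\leq\eta_n\to0$ and $R_n>0$ with $\sqrt{\eta_n}/R_n\to0$. Suppose that \eqref{les} holds for $\eta=\eta_n$ and $E(0)\leq R_n$, with $C,\alpha>0$ independent of $n$. Then $r<2$ and $\alpha\leq\frac12\ln(2/r)$.
\item Let $r>1/2$ and $\eps_1=\eps_2=\eps^n$, where $0\neq\eps^n\to0$. Let $\eta_n,b_n\geq0$ satisfy $\sqrt{\eta_n}+b_n=o(|\eps^n|)$. There are no $C,\delta>0$ such that, for every $n$, all solutions with $\eta=\eta_n$ and $E(0)\leq\delta$ satisfy $\sup_tE(t)\leq CE(0)+b_n$.
\end{enumerate}
\end{theorem}

Item 2 allows $\eta_n=0$. Hence the nominal inviscid loop is locally exponentially stable if and only if $r<2$.

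We turn to the criterion for networks. For $\lambda,\nu\geq0$, let $S^j_s$ be the semigroup on $L^\infty(\R)$ of
\begin{equation}\label{burgers}
\partial_sw+\lambda\kappa_j\,\partial_\theta(w^2/2)=\nu^2\partial_\theta^2w,
\end{equation}
taken in the entropy sense if $\nu=0$. Put $H:=h+\max_j\tau_j$.

\begin{definition}[Profile system]\label{def:profile}
A profile trajectory is a family $u(t)\in L^\infty(\R)^d$, $t\geq-H$, such that
\begin{equation}\label{profile}
u(t)=\sum_{i=1}^mK_i\,v(t-h_i)\quad\text{for }t\geq0,\qquad\text{where}\quad v_j(t):=S^j_{\tau_j}u_j(t-\tau_j).
\end{equation}
No regularity in $t$ is required. The trajectory is normalized if $\|u(t)\|_\infty\leq1$ for $-H\leq t<0$. We denote by $\Gamma_{\rm all}(t)$ the supremum of $\|u(t)\|_\infty$ over all normalized trajectories and all $(\lambda,\nu)\neq(0,0)$. The suprema restricted to $\lambda>0=\nu$ and to $\nu>0=\lambda$ are denoted by $\Gamma_{\rm inv}(t)$ and $\Gamma_{\rm lin}(t)$.
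\end{definition}

\begin{theorem}[Stability criterion]\label{thm:network}
Consider the network \eqref{network}, with every $F_j$ satisfying \eqref{flux}.
\begin{enumerate}[itemsep=1pt]
\item The network with $\eta=0$, $\eps=0$ is locally exponentially stable if and only if $\Gamma_{\rm inv}(t)\to0$ as $t\to\infty$. In that case $E(t)\leq Ce^{-\alpha t}E(0)+C(|\eps|+\sqrt\eta)$ for all small $\eta$, $\eps$ and $E(0)$.
\item The network with $\eps=0$ is locally exponentially stable, with $C,\alpha,\delta$ independent of small $\eta>0$, if and only if $\Gamma_{\rm all}(t)\to0$. In that case \eqref{robust} holds for all small $\eta\geq0$, $\eps$ and $E(0)$.
\item If $\Gamma_{\rm lin}(t)\to0$, then \eqref{les} holds for small $\eta>0$ and $E(0)+|\eps|\leq c\sqrt\eta$.
\end{enumerate}
The constants $C,c,\alpha>0$ do not depend on $\eta$, $\eps$ or the data. In each item, if the corresponding $\Gamma(t)$ is $O(e^{-\alpha_0t})$, any $\alpha\in(0,\alpha_0)$ can be used.
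\end{theorem}

\section{Proof of Theorem \ref{thm:network}}\label{sec:network}

We begin with an informal description of the argument.

\medskip\noindent\emph{The time scale.} While it crosses a channel, a signal of amplitude $A$ is advanced or retarded by a time of order $A$, and smeared over a time of order $\sqrt\eta$. Put $\ell:=A+\sqrt\eta$. Variations much slower than $\ell$ see a pure delay, and much faster ones are destroyed by shocks or by viscosity. At the scale $\ell$ the channel acts as \eqref{burgers}, with $\lambda=A/\ell$ and $\nu=\sqrt\eta/\ell$. A velocity error is invisible at that scale if $|\eps|\ll\ell$, which explains the form of \eqref{robust}.

\medskip\noindent\emph{The plan.} We argue by compactness over a fixed number of round trips. There are two difficulties.
\begin{enumerate}[itemsep=1pt]
\item The rescaled boundary signals converge only weakly, and boundary layers might alter their limits. We work with primitives in the interior, and show that no layer is seen by a test function.
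\item Weak limits do not control the $L^\infty$ norm. We recover it from a one-sided derivative bound, uniform in $\eta$. This is where $\kappa_j\neq0$ is needed.
\end{enumerate}

\subsection{First properties of the solutions}

Let $\sK:=\sum_i\|K_i\|_\infty$. The next two lemmas are proved in Appendices~\ref{app:growth} and~\ref{app:channel}.

\begin{lemma}[A priori growth]\label{lem:growth}
There is $\gamma>0$, independent of $\eta$ and $\eps$, such that $E(t)\leq(1+2\sK)e^{\gamma t}E(0)$.
\end{lemma}

Since $y(\cdot,0)$ is a trace of $y$, its $L^\infty$ norm on a time interval is at most the supremum of $E$ there. We now drop the index $j$ and consider a single channel,
\begin{equation}\label{channel}
\partial_ty+\partial_x\big(F(y)+\eps y\big)=\eta\,\partial_x^2y\ \text{ in }(0,\tau),\qquad\eta\,\partial_xy(t,\tau)=0 .
\end{equation}

\begin{lemma}[Estimates for one channel]\label{lem:channel}
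Let $y$ solve \eqref{channel} in $\Omega=(t_0,t_1)\times(0,\tau)$, with $|y|\leq B$.
\begin{enumerate}[itemsep=1pt]
\item If $|y(\cdot,x_0)|\leq B'$ on $(t_0,t_1)$ for some $x_0\in[0,\tau)$, then $|y|\leq B'+Be^{-1/(16\eta)}$ for $x\geq x_0$ and $t_0+4\tau+1\leq t\leq t_1$.
\item If $\kappa>0$ and $F''\geq\kappa/2$ on $[-B,B]$, then $\partial_xy\leq C\min\{1,B/\sqrt\eta\}$ on each compact subset of $\Omega$, with $C$ independent of $y$, $B$, $\eta$ and $\eps$.
\end{enumerate}
For $\eta=0$, the exponential is read as $0$ and the minimum as $1$.
\end{lemma}

In particular, small entropy solutions are locally $BV$ in $x$. We take them right-continuous in $x$.

\subsection{The limit of a single channel}

We consider sequences $A_n,\ell_n>0$, $\eta_n\geq0$ and $\eps^n$ such that
\begin{equation}\label{scaling}
\ell_n\to0,\qquad A_n/\ell_n\to\lambda,\qquad\sqrt{\eta_n}/\ell_n\to\nu,\qquad\eps^n/\ell_n\to e,
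\end{equation}
with finite limits. We say that signals $f^n$ have the \emph{profile} $u$ at the times $t_n$ if $A_n^{-1}f^n(t_n-\ell_n\theta)\to u(\theta)$ in $\mathcal D'(\R)$.

\begin{proposition}[Transmission of profiles]\label{prop:channel}
Assume \eqref{scaling}. Let $y^n$ solve \eqref{channel} with parameters $\eta_n,\eps^n$ for $t_n-\frac12<t<t_n+\tau+\frac12$, with $|y^n|\leq RA_n$ for a fixed $R$. Suppose that $y^n(\cdot,0)$ has the profile $u$ at $t_n$. Then:
\begin{enumerate}[itemsep=1pt]
\item $y^n(\cdot,\tau)$ has the profile $(S_\tau u)(\cdot-e\tau)$ at $t_n+\tau$.
\item If $(\lambda,\nu)\neq(0,0)$ and $x_n\to\bar x\in(0,\tau)$, then $\limsup_nA_n^{-1}|y^n(t_n+x_n,x_n)|\leq\|u\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $t_n=0$ and, changing $y$ into $-y$ if necessary, $\kappa>0$. It is enough to show that every subsequence has a further subsequence along which the conclusions hold.

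\medskip\noindent\emph{Step 1: the interior limit.} The function $w_n(s,\theta):=A_n^{-1}y^n(s,s+\ell_n\theta)$ is defined on any given compact subset of $(0,\tau)\times\R$ for large $n$. With $\nu_n:=\sqrt{\eta_n}/\ell_n$, it solves
\[
\partial_sw_n+\partial_\theta f_n(w_n)=\nu_n^2\partial_\theta^2w_n,\qquad f_n(w):=\frac{F(A_nw)-A_nw+\eps^nA_nw}{A_n\ell_n}.
\]
By \eqref{flux} and \eqref{scaling}, $f_n(w)\to f(w):=\lambda\kappa w^2/2+ew$ locally uniformly. Define $\Phi_n$ by
\[
\partial_\theta\Phi_n=w_n,\qquad\partial_s\Phi_n+f_n(\partial_\theta\Phi_n)=\nu_n^2\partial_\theta^2\Phi_n,\qquad\Phi_n(\tau/2,0)=0 .
\]
It is a viscosity solution of the second equation. This is clear if $\eta_n>0$. If $\eta_n=0$, it is the classical correspondence with entropy solutions.

The functions $\Phi_n$ are $R$-Lipschitz in $\theta$. Mollifying in $\theta$ at a scale $\varrho$ changes them by $O(\varrho)$ and, by the equation, produces an $s$-derivative which is $O(1+1/\varrho)$. With $\varrho=|s-s'|^{1/2}$ we get
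\[
|\Phi_n(s,\theta)-\Phi_n(s',\theta)|\leq C|s-s'|^{1/2}
\]
on each compact set for large $n$, with $C$ independent of the compact set. Hence a subsequence converges locally uniformly to a function $\Phi$, which extends to a uniformly continuous function on $[0,\tau]\times\R$ that is Lipschitz in $\theta$. By stability, $\Phi$ is a viscosity solution of $\partial_s\Phi+f(\partial_\theta\Phi)=\nu^2\partial_\theta^2\Phi$. By uniqueness,
\begin{equation}\label{interior}
\partial_\theta\Phi(s,\cdot)=(S_su_0)(\cdot-es)\quad\text{for }0\leq s\leq\tau,\qquad u_0:=\partial_\theta\Phi(0,\cdot).
\end{equation}

\noindent\emph{Step 2: the boundary values.} Let $z_n(x,\theta):=A_n^{-1}y^n(x-\ell_n\theta,x)$. In these variables \eqref{channel} becomes
\[
\partial_x\Big(z_n-\eta_n\partial_xz_n+\ell_nf_n(z_n)-\frac{2\eta_n}{\ell_n}\partial_\theta z_n\Big)=-\partial_\theta f_n(z_n)+\nu_n^2\partial_\theta^2z_n,
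\]
with $\eta_n(\partial_x+\ell_n^{-1}\partial_\theta)z_n=0$ at $x=\tau$. Fix $\phi\in C_c^\infty(\R)$, and put $m_n(x):=\int z_n(x,\theta)\phi(\theta)\,d\theta$, a continuous function on $[0,\tau]$. Test the equation against $\phi$ and note that $\eta_n/\ell_n=O(\ell_n)$. We obtain a function $J_n$ such that, uniformly in $x$,
\[
m_n-\eta_nm_n'=J_n+O(\ell_n),\qquad J_n'=O(1),\qquad\eta_nm_n'(\tau)=O(\ell_n).
\]
Thus $D_n:=m_n-J_n$ satisfies $D_n-\eta_nD_n'=O(\ell_n)$ and $D_n(\tau)=O(\ell_n)$. For $\eta_n>0$, integration from the right end gives
\[
D_n(x)=e^{-(\tau-x)/\eta_n}D_n(\tau)+\int_x^\tau\eta_n^{-1}e^{-(\xi-x)/\eta_n}\,O(\ell_n)\,d\xi=O(\ell_n).
\]
The same bound is immediate for $\eta_n=0$. Therefore the bounded sequence $m_n$ is uniformly close to an equi-Lipschitz one, and is relatively compact in $C([0,\tau])$.

Since $z_n(x,\theta)=w_n(x-\ell_n\theta,\theta)$, the sequences $z_n$ and $w_n$ have the same limit $\partial_\theta\Phi$ in $\mathcal D'((0,\tau)\times\R)$. It follows that $m_n(x)\to-\int\Phi(x,\theta)\phi'(\theta)\,d\theta$ uniformly on $[0,\tau]$. At $x=0$ this gives $u_0=u$. At $x=\tau$ it gives item 1, by \eqref{interior}.

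\medskip\noindent\emph{Step 3: the pointwise bound.} By item 2 of Lemma~\ref{lem:channel}, for $|\theta|\leq1$ and large $n$,
\[
\partial_\theta w_n(x_n,\theta)\leq C\min\{\ell_n/A_n,\ \ell_n/\sqrt{\eta_n}\}\leq C',
\]
because $(\lambda,\nu)\neq(0,0)$. Hence, for $0<\varrho\leq1$,
\[
\frac{\Phi_n(x_n,\varrho)-\Phi_n(x_n,0)}{\varrho}-C'\varrho\leq w_n(x_n,0)\leq\frac{\Phi_n(x_n,0)-\Phi_n(x_n,-\varrho)}{\varrho}+C'\varrho .
\]
Both quotients converge to difference quotients of $\Phi(\bar x,\cdot)$. These are bounded in modulus by $\|u\|_\infty$, by \eqref{interior} and the maximum principle. Letting $n\to\infty$ and then $\varrho\to0$ proves item 2.
\end{proof}

\subsection{The upper bound}

Let $\Lambda$ be the set of finite sums of the numbers $h_i+\tau_j$, with repetitions allowed and $0$ included. Its bounded subsets are finite. Let $\Gamma$ be one of the three functions of Definition~\ref{def:profile}, and $\Sigma$ the corresponding set of pairs $(\lambda,\nu)$. Dividing a trajectory by $a>0$ replaces $\lambda$ by $a\lambda$ and preserves $\Sigma$. Consequently, for parameters in $\Sigma$,
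\begin{equation}\label{homog}
\|u(t)\|_\infty\leq a\ \text{ on }[-H,0)\quad\Longrightarrow\quad\|u(t)\|_\infty\leq a\,\Gamma(t)\ \text{ for }t\geq0 .
\end{equation}

\begin{proposition}\label{prop:upper}
There are $C_0,T_0>0$, depending only on the network, with the following property. Assume \eqref{scaling} with $(\lambda,\nu)\in\Sigma$ and $e=0$. Let $y^n$ solve \eqref{network} with $E_n(0)\leq A_n$. Then, for each $T\geq T_0$,
\[
\limsup_n\frac{E_n(T)}{A_n}\leq C_0\sup_{t\geq T-T_0}\Gamma(t).
\]
\end{proposition}

\begin{proof}
Put $T_1:=4\max_j\tau_j+1$, $T_2:=2T_1+h$, $T_0:=T_2+2H+1$ and $C_1:=(1+2\sK)e^{\gamma(H+1)}$. By Lemma~\ref{lem:growth}, $y^n=O(A_n)$ on bounded time intervals. Let
\[
B_n:=\max_j\sup\big\{|y_j^n(t,x)|:\ T-T_2\leq t\leq T,\ \tau_j/3\leq x\leq2\tau_j/3\big\}.
\]

\noindent\emph{Step 1: the middle of the channels.} Take a subsequence along which $B_n/A_n$ tends to its upper limit. Extracting again, we find a fixed index $k$ and points $(t_n,x_n)$ of the above set such that $|y_k^n(t_n,x_n)|=B_n+o(A_n)$, $x_n$ converges, and $\sigma_n:=t_n-x_n\to\sigma$. Note that $\sigma-H-1\geq T-T_0$.

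The set $D:=(\sigma-\Lambda)\cap[1,\sigma]$ is finite. By weak-$*$ compactness, we may assume that $y^n(\cdot,0)$ has a profile $u(t)$ at the times $t+\sigma_n-\sigma$ for each $t\in D$. If $t<H+1$, then $\|u(t)\|_\infty\leq C_1$. If $t\geq H+1$, all the times $t-h_i-\tau_j$ belong to $D$. Item 1 of Proposition~\ref{prop:channel} and the boundary condition then show that the recursion \eqref{profile} holds at $t$.

Extend $u$ by zero to the rest of $[1,H+1)$ and solve the recursion from time $H+1$ on. This gives a time-translated trajectory which agrees with $u$ on $D$. By item 2 of Proposition~\ref{prop:channel} and \eqref{homog},
\[
\limsup_nB_n/A_n\leq\|u(\sigma)\|_\infty\leq C_1\Gamma(\sigma-H-1).
\]

\noindent\emph{Step 2: the whole state.} Apply item 1 of Lemma~\ref{lem:channel} with $x_0=\tau_j/2$. The outputs are bounded by $B_n+o(A_n)$ on $[T-T_1-h,T]$. Hence the inputs are bounded by $\sK B_n+o(A_n)$ on $[T-T_1,T]$. The same item with $x_0=0$ gives $E_n(T)\leq(1+\sK)B_n+o(A_n)$. We take $C_0:=(1+\sK)C_1$.
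\end{proof}

\subsection{The lower bound}

For $e\in\R^d$, a profile trajectory \emph{with shifts} $e$ is defined as in \eqref{profile}, with $v_j(t)$ replaced by $v_j(t)(\cdot-e_j\tau_j)$.

\begin{proposition}\label{prop:lower}
Assume \eqref{scaling}. Let $u$ be a normalized trajectory with parameters $(\lambda,\nu)$ and shifts $e$, and let $T\geq0$. There are solutions $y^n$ of \eqref{network} with $E_n(0)\leq A_n$ and
\[
\liminf_n\ A_n^{-1}\sup_{T\leq t\leq T+1}E_n(t)\geq\|u(T)\|_\infty .
\]
\end{proposition}

\begin{proof}
Let $D:=(T-\Lambda)\cap[-H,T]$, and choose $t_0\in(-\frac12,0)$ with $D\cap[t_0,0)=\emptyset$. Surround the negative points of $D$ by disjoint bounded open intervals contained in $(-\infty,t_0)$. Start the channels from rest and drive them in open loop. The input is $A_nu(t')\big((t'-t)/\ell_n\big)$ for $t$ in the interval around $t'$, and zero elsewhere. Close the loop at time $t_0$.

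The maximum principle gives $E_n(t_0)\leq A_n$, and Lemma~\ref{lem:growth} gives $y^n=O(A_n)$ on bounded time intervals. By induction along $D$ and item 1 of Proposition~\ref{prop:channel}, $y^n(\cdot,0)$ has the profile $u(t)$ at each $t\in D$. We conclude by weak-$*$ lower semicontinuity of the norm at $t=T$, after moving the origin of time to $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}]
\emph{Step 1: necessity.} Given $(\lambda,\nu)\in\Sigma$, take $\ell_n=1/n$, $A_n=(\lambda+1/n)\ell_n$ and $\eps^n=0$. Take $\eta_n=0$ for item 1, and $\sqrt{\eta_n}=(\nu+1/n)\ell_n$ for item 2. Proposition~\ref{prop:lower} and \eqref{les} give $\Gamma(T)\leq Ce^{-\alpha T}$.

\medskip\noindent\emph{Step 2: contraction over a fixed time.} Suppose that $\Gamma(t)\to0$. Choose $T\geq T_0$ and $\alpha>0$ such that $C_0\sup_{t\geq T-T_0}\Gamma(t)<e^{-\alpha T}$. If $\Gamma(t)=O(e^{-\alpha_0t})$, any $\alpha\in(0,\alpha_0)$ is allowed for $T$ large. We claim that, for some $\delta_1>0$,
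\begin{equation}\label{contraction}
E(0)\leq A\quad\Longrightarrow\quad E(T)\leq e^{-\alpha T}A
\end{equation}
whenever $0<A\leq\delta_1$, $\eta\leq\delta_1$ and, in items 1, 2 and 3 respectively,
\[
|\eps|+\sqrt\eta\leq\delta_1A,\qquad|\eps|\leq\delta_1(A+\sqrt\eta),\qquad|\eps|+A\leq\delta_1\sqrt\eta .
\]
Otherwise take counterexamples with $\delta_1=1/n$, and put $\ell_n:=A_n+\sqrt{\eta_n}$. A subsequence satisfies \eqref{scaling} with $e=0$, $\lambda+\nu=1$ and $(\lambda,\nu)\in\Sigma$. This contradicts Proposition~\ref{prop:upper}.

\medskip\noindent\emph{Step 3: iteration.} In the three items, let $A_*$ be respectively
\[
(|\eps|+\sqrt\eta)/\delta_1,\qquad(|\eps|/\delta_1-\sqrt\eta)_+,\qquad0 .
\]
Under the smallness assumptions of the theorem, each number $\max\{e^{-\alpha kT}E(0),A_*\}$ is either an admissible value of $A$ in \eqref{contraction}, or zero, in which case the solution vanishes. By induction it bounds $E(kT)$. Lemma~\ref{lem:growth} covers the intermediate times, and the three estimates follow.
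\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{sec:stab}

Replacing $y$ by $\kappa y$, we assume from now on that $\kappa=1$. For the loop we have $H=2$, and \eqref{profile} reads
\[
u_1(t)=r\big(S_1u_2(t-1)-S_1u_1(t-2)\big),\qquad u_2(t)=S_1u_1(t-1),
\]
where the subscript of $S$ is the time of the semigroup. Therefore
\begin{equation}\label{return}
u_1(t)=\cT u_1(t-2)\quad\text{for }t\geq1,\qquad\cT:=r\,(S_2-S_1).
\end{equation}
For a normalized trajectory, $\|u_1(t)\|_\infty\leq1+2r$ on $[-1,1)$ and $\|u_2(t)\|_\infty\leq\|u_1(t-1)\|_\infty$ for $t\geq0$. So it suffices to estimate the iterates of $\cT$.

The quantity which contracts is the oscillation $\osc\psi:=\sup\psi-\inf\psi$ of a primitive. Let $Q_s$ be the semigroup of $\partial_s\Phi+\frac\lambda2(\partial_\theta\Phi)^2=\nu^2\partial_\theta^2\Phi$, so that $S_s\psi'=(Q_s\psi)'$. Let $P_s:=\exp(s\nu^2\partial_\theta^2)$ be the heat semigroup. We need the following inequality, proved in Appendix~\ref{app:gauss}.

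\begin{lemma}\label{lem:gauss}
If $\nu>0$ and $0\leq\varphi\leq1$, then $(P_2\varphi)^2\leq P_1\varphi$ pointwise.
\end{lemma}

\begin{proposition}[Halving of the oscillation]\label{prop:half}
For all $(\lambda,\nu)\neq(0,0)$ and every bounded Lipschitz function $\psi$,
\[
\osc\,(Q_2\psi-Q_1\psi)\leq\tfrac12\osc\psi .
\]
\end{proposition}

\begin{proof}
Adding a constant, we assume $0\leq\psi\leq M:=\osc\psi$, with $M>0$.

\medskip\noindent\emph{Case $\nu=0$.} Here $Q_s\psi(\theta)=\min_\xi\{\psi(\xi)+(\theta-\xi)^2/(2\lambda s)\}$. Since $\psi\geq0$, we have $Q_2\psi\leq Q_1\psi\leq2Q_2\psi$. Hence $0\leq Q_1\psi-Q_2\psi\leq\frac12Q_1\psi\leq M/2$.

\medskip\noindent\emph{Case $\nu>0$.} For $0\leq\varphi\leq1$, put $a:=P_1\varphi(\theta)$ and $b:=P_2\varphi(\theta)$. Lemma~\ref{lem:gauss}, applied to $\varphi$ and to $1-\varphi$, gives
\begin{equation}\label{ab}
b^2\leq a\leq2b-b^2 .
\end{equation}
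If $\lambda=0$, take $\varphi=\psi/M$. Then $|a-b|\leq b(1-b)\leq\frac14$, which proves the claim.

If $\lambda>0$, put $k:=\lambda/(2\nu^2)$ and $\mu:=e^{-kM/2}$, and write $e^{-k\psi}=\mu^2+(1-\mu^2)\varphi$. By the Cole--Hopf formula, $Q_2\psi-Q_1\psi=k^{-1}\ln(W_1/W_2)$, where
\[
W_1=\mu^2+(1-\mu^2)a,\qquad W_2=\mu^2+(1-\mu^2)b .
\]
Inserting the lower and the upper bound of \eqref{ab}, respectively, we find
\begin{align*}
(1+\mu)W_1-2\mu W_2&\geq(1-\mu)\big(\mu-(1+\mu)b\big)^2\geq0,\\
2W_2-(1+\mu)W_1&\geq(1-\mu)\big(\mu-(1+\mu)b\big)^2\geq0 .
\end{align*}
Thus $\frac{2\mu}{1+\mu}\leq W_1/W_2\leq\frac2{1+\mu}$ at every point. The oscillation of $k^{-1}\ln(W_1/W_2)$ is at most $k^{-1}\ln(1/\mu)=M/2$.
\end{proof}

\begin{remark}
The constant $\frac12$ is attained. For $\lambda=1$, $\nu=0$ and $\psi=-\frac12\operatorname{dist}(\cdot,2\Z)^2$, the minimum in the Hopf--Lax formula is reached at an odd integer when $s\geq1$. This gives $Q_2\psi-Q_1\psi=\frac12\psi(\cdot-1)$. For $r=2$, the sawtooth $\psi'$ is a periodic point of $\cT$.
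\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Let $r<2$. We show that
\begin{equation}\label{iterates}
\|\cT^Nu\|_\infty\leq C(r/2)^{N/2}\|u\|_\infty ,
\end{equation}
with $C$ independent of $(\lambda,\nu)\neq(0,0)$. This gives $\Gamma_{\rm all}(t)=O((r/2)^{t/4})$, and item 1 follows from Theorem~\ref{thm:network}. The change $w\mapsto a^{-1}w(s,c\theta)$ turns $(\lambda,\nu)$ into $(a\lambda/c,\nu/c)$. So we may assume $\|u\|_\infty=1$ and $\max\{\lambda,\nu\}=1$.

\medskip\noindent\emph{Step 1: decay of the primitives.} Let $\psi'=u$. The function $\psi$ may be unbounded, but $\Phi:=Q_1\psi$ is $1$-Lipschitz. Duhamel's formula gives
\[
|Q_2\psi-Q_1\psi|\leq|P_1\Phi-\Phi|+\lambda/2\leq\sqrt2\,\nu+\lambda/2\leq2 .
\]
Hence the primitive of $\cT u$ has oscillation at most $4r$. By Proposition~\ref{prop:half}, the primitive of $\cT^Nu$ has oscillation at most $8(r/2)^N$ for $N\geq1$.

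\medskip\noindent\emph{Step 2: return to the $L^\infty$ norm.} Let now $\psi$ be Lipschitz with $0\leq\psi\leq M\leq8$, and put $\Phi:=Q_1\psi\in[0,M]$. We claim that $|\Phi'|\leq C\sqrt M$. If $\lambda=1$, Oleinik's inequality $\Phi''\leq1$ gives $\Phi(\theta-\Phi'(\theta))\leq\Phi(\theta)-\frac12\Phi'(\theta)^2$, so $|\Phi'|\leq\sqrt{2M}$. If $\nu=1$ and $0<\lambda\leq1$, then, with $k=\lambda/2$,
\[
|\Phi'|=\frac{|\partial_\theta P_1(e^{-k\psi}-1)|}{k\,P_1e^{-k\psi}}\leq CMe^{kM}\leq C'\sqrt M .
\]
If $\nu=1$ and $\lambda=0$, then $|\Phi'|=|\partial_\theta P_1\psi|\leq CM$. This proves the claim. Since $\|\cT\psi'\|_\infty\leq2r\|\Phi'\|_\infty$, Step 1 yields \eqref{iterates}.

\medskip\noindent\emph{Step 3: the linear regime.} Let now $r<4$, $\lambda=0$ and, by scaling, $\nu=1$. Then $\cT$ is the Fourier multiplier $r\,\mathfrak m(\xi)$, where $\mathfrak m(\xi):=e^{-2\xi^2}-e^{-\xi^2}$ satisfies $|\mathfrak m|\leq\frac14$. The $L^1$ norm of the kernel of $\cT^N$ is at most $Cr^N\|\mathfrak m^N\|_{H^1(\R)}\leq C'N(r/4)^N$. Hence $\Gamma_{\rm lin}(t)=O(t\,(r/4)^{t/2})$, and item 2 follows from Theorem~\ref{thm:network}.
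\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

A shock which enters a channel at rest travels faster than the nominal velocity. It therefore returns before the delayed control that should cancel it. We estimate the shock which this uncancelled part produces on the next round trip.

Let $\eta=0$ and $\eps=0$, and join the two channels into a single one of length two. Since $F$ is increasing, Kruzhkov's inequalities are unchanged if $x$ is taken as the evolution variable and $q:=F(y)$ as the unknown. With $\theta:=x-t$ and $G:=F^{-1}$, the equation becomes
\[
\partial_xq+\partial_\theta g(q)=0,\qquad g(q):=q-G(q)=q^2/2+O(q^3).
\]
Only small values of $q$ will occur, so we modify $g$ away from $0$ to make it uniformly convex. Let $\cS_x$ be its semigroup, and $L(z)=z^2/2+O(z^3)$ its Legendre transform. One round trip transforms an input pulse $q$ into
\begin{equation}\label{exact}
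\tilde q:=F\big(r\,[G(\cS_2q)-G(\cS_1q)]\big).
\end{equation}

For $q$ bounded with compact support, put $\psi(\theta):=-\int_\theta^\infty q$. Then $\cS_xq=\Psi_x'$, where
\[
\Psi_x(\theta):=\min_\xi\big\{\psi(\xi)+xL\big((\theta-\xi)/x\big)\big\}
\]
vanishes for large $\theta$. The leftmost minimizer $\xi$ satisfies $g'(\cS_xq(\theta-))=(\theta-\xi)/x$. If $p$ is the right endpoint of the support of $\cS_1q$, we call $\beta(q):=g'(\cS_1q(p-))$ the \emph{front strength} of $q$.

\begin{lemma}[The leading shock]\label{lem:front}
Let $q$ be bounded with compact support, with $\beta(q)>0$ and with $a:=\|\cS_1q\|_\infty$ small. Then
\[
\beta(\tilde q)\geq(1-Ca)\min\big\{r/2,\sqrt{r/2}\big\}\,\beta(q).
\]
If $g(q)=q^2/2$ and \eqref{exact} is replaced by $\tilde q=r(\cS_2q-\cS_1q)$, the same holds with $C=0$ and no restriction on $a$.
\end{lemma}

\begin{proof}
Write $\beta:=\beta(q)=O(a)$ and $v:=\cS_1q$.

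\medskip\noindent\emph{Step 1: the part which arrives early.} We have $\Psi_1=0$ on $[p,\infty)$ and $\psi(p-\beta)+L(\beta)=\Psi_1(p)=0$. Hence
\begin{equation}\label{mass}
\Psi_2(p)\leq-L(\beta)+2L(\beta/2)\leq-(1-Ca)\beta^2/4 .
\end{equation}
For $\theta\geq p$, the formula $\Psi_2(\theta)=\min_\xi\{\Psi_1(\xi)+L(\theta-\xi)\}$ shows that $\Psi_2(\theta)\leq0$. Suppose that $\Psi_2(\theta)<0$. Then the leftmost minimizer $\xi$ in this formula is less than $p$. Put $z:=\theta-\xi=g'(\cS_2q(\theta-))$. Comparing $\xi$ with points just to its left gives $v(\xi-)\leq L'(z)$, that is, $g'(v(\xi-))\leq z$. Oleinik's inequality $\partial_\theta g'(v)\leq1$ then gives
\[
z\geq\beta-(p-\xi)\geq\beta-z .
\]
Thus $z\geq\beta/2$. In particular, on $[p,\infty)$ the function $\Psi_2$ increases wherever it is negative. So there is $p_2>p$ such that $g'(\cS_2q)\geq\beta/2$ on $(p,p_2)$ and $\cS_2q=0$ on $(p_2,\infty)$.

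On $(p,\infty)$ we have $v=0$, so $\tilde q=r(1+O(a))\cS_2q$ there. Marking with a tilde the objects attached to $\tilde q$, and using \eqref{mass}, we obtain
\begin{equation}\label{early}
\begin{gathered}
\tilde q=0\ \text{ on }(p_2,\infty),\qquad g'(\tilde q)\geq(1-Ca)\,r\beta/2\ \text{ on }(p,p_2),\\
\tilde\psi(p)\leq-(1-Ca)\,r\beta^2/4 .
\end{gathered}
\end{equation}

\noindent\emph{Step 2: the new front.} Taking $\xi$ slightly less than $p_2$ shows that $\tilde\Psi_1(p_2)<0$. On $[p_2,\infty)$ the function $\tilde\Psi_1$ is nonpositive. Wherever it is negative, its minimizers are less than $p_2$, and so it increases. Hence it is negative on $[p_2,\tilde p)$ and zero afterwards, where $\tilde p>p_2$ is the new front. Letting $\theta\uparrow\tilde p$, we see that the minimizer $\xi:=\tilde p-\tilde\beta$ at $\tilde p$ satisfies $\xi\leq p_2$.

If $p<\xi\leq p_2$, comparison with points to the left of $\xi$ gives $\tilde\beta\geq g'(\tilde q(\xi-))\geq(1-Ca)r\beta/2$. If $\xi\leq p$, then
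\[
L(\tilde\beta)\geq L(\tilde p-p)\geq\tilde\Psi_1(\tilde p)-\tilde\psi(p)=-\tilde\psi(p),
\]
and \eqref{early} gives $\tilde\beta\geq(1-Ca)\sqrt{r/2}\,\beta$. In the quadratic case, none of the error terms appears.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Item 1, Step 1: a train of pulses.} For small $A>0$, let $q_0:=A\mathbf 1_{(-A,0)}$ and $q_{k+1}:=\tilde q_k$. At $x=1$ the rarefaction issued from $-A$ has not reached the shock issued from $0$, so $\beta(q_0)=g'(A)$. Put $a_k:=\|\cS_1q_k\|_\infty$. Since $\|q_{k+1}\|_\infty\leq Ca_k$, finite speed of propagation shows that $\cS_xq_k$, $0\leq x\leq2$, and $q_{k+1}$ are supported in $[-W_k,W_k]$, where
\[
W_k:=C(A+a_0+\dots+a_k).
\]
Take $y(0,\cdot)=0$ and the history $Y(t-1)=-G(q_0(-t))/r$ for $0<t<1$, with zero history for the other output. Then $E(0)=O(A)$. As long as $W_k$ is small, the pulses do not meet, and by uniqueness $F(y_1(t,0))=q_k(2k-t)$ for $|t-2k|<1$, $t>0$. In particular $\sup_tE(t)\geq c\,\beta(q_k)$ for all such $k$.

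\medskip\noindent\emph{Item 1, Step 2: the size of the pulses.} Let $M_k$ be the oscillation of a primitive of $q_k$, which we now normalize to have infimum zero. In the formulas for $\Psi_1$ and $\Psi_2$, the minimizers satisfy $|\theta-\xi|\leq C\sqrt{M_k}$. Therefore
\[
a_k\leq C\sqrt{M_k},\qquad\Psi_2\leq\Psi_1\leq\big(2+C\sqrt{M_k}\big)\Psi_2,\qquad0\leq\Psi_1-\Psi_2\leq\tfrac12\big(1+C\sqrt{M_k}\big)M_k .
\]
Moreover $q_{k+1}=r(\cS_2q_k-\cS_1q_k)+O(a_k^2)$, with an error supported in $[-W_k,W_k]$. Hence
\[
M_{k+1}\leq\frac r2\big(1+C\sqrt{M_k}+CW_k\big)M_k,\qquad M_0=A^2 .
\]
Let $B_k:=(r/2)^{k/2}A$. Since $r>2$, we have $\sum_{i\leq k}B_i\leq CB_k$. By induction there is $c_0>0$, independent of $A$, such that $M_k\leq2B_k^2$ and $a_k+W_k\leq CB_k$ as long as $B_k\leq c_0$. Indeed, the product of the error factors up to that index is at most $e^{C'c_0}\leq2$.

\medskip\noindent\emph{Item 1, Step 3: growth.} Decreasing $c_0$ if necessary, Step 1 applies as long as $B_k\leq c_0$, and Lemma~\ref{lem:front} gives
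\[
\beta(q_k)\geq g'(A)\,(r/2)^{k/2}\prod_{i<k}(1-Ca_i)\geq B_k/2 .
\]
For the last such $k$ we have $B_k>c_0\sqrt{2/r}$. So $\sup_tE(t)$ is bounded from below independently of $A$.

\medskip\noindent\emph{Item 2.} Take $A_n=\ell_n:=\min\{R_n,\eta_n^{1/4}+1/n\}$. Then \eqref{scaling} holds with $(\lambda,\nu,e)=(1,0,0)$. Consider the trajectory with $u_1(-1)=\mathbf 1_{(-1,0)}$ and all other initial values zero. By \eqref{return}, the quadratic case of Lemma~\ref{lem:front} and Proposition~\ref{prop:lower},
\[
\min\big\{r/2,\sqrt{r/2}\big\}^N\leq\|u_1(2N-1)\|_\infty\leq Ce^{-\alpha(2N-1)},\qquad\forall N\geq1 .
\]
Thus $\min\{r/2,\sqrt{r/2}\}\leq e^{-2\alpha}<1$. This means that $r<2$ and $\alpha\leq\frac12\ln(2/r)$.

\medskip\noindent\emph{Item 3.} Take $\ell_n:=|\eps^n|$ and $A_n:=b_n+\ell_n^2$. Along a subsequence, \eqref{scaling} holds with $\lambda=\nu=0$ and $e_1=e_2=\pm1$. The return map of the profile system with these shifts is $u\mapsto r\big(u(\cdot\mp2)-u(\cdot\mp1)\big)$, which multiplies $\cos(\pi\theta)$ by $2r$. If the stated bound held, Proposition~\ref{prop:lower} would give $(2r)^N\leq C+1$ for every $N$. This is impossible for $r>1/2$.
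\end{proof}

\section{Conclusion}\label{sec:concl}

For the loop of \cite{BCH23,CL}, the unbounded growth produced by a small velocity error is a feature of the linearization. With a genuinely nonlinear flux and $r<2$, the nominal loop is locally exponentially stable, and the error leaves at most a proportional residual. Viscosity is needed only to remove that residual. On the other hand, the linear viscous analysis overestimates both the admissible gain and the decay rate at amplitudes much larger than $\sqrt\eta$.

The results have three limitations. They are local in $L^\infty$. They cover the inviscid equation and second-order viscosity, but not the fourth-order term of \cite{CL}, because the proofs rely on the maximum principle. Finally, for $r<2$ the best nonlinear decay rate is located only between $\frac14\ln(2/r)$ and $\frac12\ln(2/r)$.

It would be of interest to know whether the threshold $r=2$ survives a fourth-order diffusion, and whether Theorem~\ref{thm:network} extends to systems whose families interact in the interior, such as the Saint-Venant equations.

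\section*{Appendix}
\appendix

\section{Viscous solutions and proof of Lemma \ref{lem:growth}}\label{app:growth}

Let $\eta>0$, and let $\mathcal G$ be the Green function of $\partial_t-\eta\partial_x^2$ on $(0,\tau)$, with a Dirichlet condition at $0$ and a Neumann condition at $\tau$. With $f(y):=F(y)+\eps y$, a solution of one channel is a locally bounded solution of
\begin{align*}
y(t,x)={}&\int_0^\tau\mathcal G(t,x,\xi)y(0,\xi)\,d\xi+\eta\int_0^t\partial_\xi\mathcal G(t-s,x,0)\,y(s,0)\,ds\\
&+\int_0^t\!\!\int_0^\tau\partial_\xi\mathcal G(t-s,x,\xi)f(y(s,\xi))\,d\xi\,ds-\int_0^t\mathcal G(t-s,x,\tau)f(y(s,\tau))\,ds
\end{align*}
which is continuous for $t>0$ and $0<x\leq\tau$. In the supremum norm over $t\leq t_1$, the last two terms have Lipschitz constant $O(\sqrt{t_1})$. The input term has norm at most one, and its restriction to $x=\tau$ has norm $o(1)$ as $t_1\to0$. Hence \eqref{network} is solved by contraction in the norm $\sup|y|+(1+4\sK)\sup|y^{\rm out}|$, on time steps independent of the data.

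By parabolic regularity \cite{LSU}, the solution is smooth for $t>0$ and $0<x\leq\tau_j$, and it attains its input in $L^1_{\rm loc}$. Approximating the data of a channel by smooth ones shows that the comparison principle holds. For $\eta=0$ we use Kruzhkov's comparison principle instead.

To prove the lemma, let $\chi_j(x):=1+2\sK(1-x/\tau_j)^2$. For $\gamma$ large, $(\partial_t+b\,\partial_x-\eta\partial_x^2)(e^{\gamma t}\chi_j)\geq0$ for all $b\in[\frac12,\frac32]$ and $\eta\in[0,1]$. Also $\chi_j'(\tau_j)=0$. Fix $T$, and let $N$ be the larger of $E(0)$ and the supremum of $e^{-\gamma t}|y^{\rm out}(t)|_\infty$ on $(0,T)$. The inputs are bounded by $\sK Ne^{\gamma t}\leq\frac N2e^{\gamma t}\chi_j(0)$. By comparison,
\[
|y_j(t,x)|\leq\max\{E(0),N/2\}\,e^{\gamma t}\chi_j(x).
\]
At $x=\tau_j$ this gives $N\leq\max\{E(0),N/2\}$. Hence $N=E(0)$, and the lemma follows.

\section{Proof of Lemma \ref{lem:channel}}\label{app:channel}

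For $\eta=0$, item 1 follows from the maximum principle, since all speeds are at least $\frac12$. Item 2 is Oleinik's inequality, localized by finite speed of propagation. For $\eta>0$, put $\cL:=\partial_t+b\,\partial_x-\eta\partial_x^2$ with $b:=F'(y)+\eps\in[\frac12,\frac32]$, so that $\cL y=0$.

\medskip\noindent 1. With $\mu:=1/(16\eta)$, the function $\bar y:=B'+Be^{\mu(4x-t+t_0)}$ satisfies $\cL\bar y\geq0$ and $\partial_x\bar y\geq0$. It dominates $|y|$ at $t=t_0$ and at $x=x_0$. Hence $|y|\leq\bar y$ for $x\geq x_0$.

\medskip\noindent 2. We use Bernstein's method. Let $\zeta\in C_c^\infty(\Omega;[0,1])$ equal one on the compact set, and put $p:=\partial_xy$. Then
\[
\cL(y^2)=-2\eta p^2,\qquad\cL(p^2)=-2F''(y)p^3-2\eta(\partial_xp)^2,\qquad|\cL(\zeta^4)|\leq C\zeta^2 .
\]
The cross term in $\cL(\zeta^4p^2)$ is bounded by
\[
16\eta\zeta^3|p\,\partial_x\zeta\,\partial_xp|\leq2\eta\zeta^4(\partial_xp)^2+32\eta\zeta^2(\partial_x\zeta)^2p^2 .
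\]
Therefore, for $N\geq0$, the function $Z:=\zeta^4p_+^2+Ny^2$ satisfies
\[
\cL Z\leq p^2\big(C_2\zeta^2-\kappa\zeta^4p-2N\eta\big)\qquad\text{where }p>0 .
\]
Consider a point where $Z$ attains its maximum over the support of $\zeta$. If $\zeta p_+>0$ there, the point is interior and $\cL Z\geq0$. For $N=0$ this gives $\zeta^2p_+\leq C_2/\kappa$ everywhere. For $N=C_2/\eta$ it is impossible, so $\zeta p_+=0$ at the maximum and $\zeta^4p_+^2\leq\max Z\leq C_2B^2/\eta$.

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

After a translation and a dilation, we must show that $(\int\varphi\,p_2)^2\leq\int\varphi\,p_1$, where $p_s$ is the centered Gaussian density of variance $s$. We may assume $0<\int\varphi\,p_1<1$. Let $\Pi(R):=\int_{|x|>R}p_1$, and choose $R$ with $\Pi(R)=\int\varphi\,p_1$.

The ratio $p_2/p_1$ increases with $|x|$. If $c$ is its value at $R$, then $(\varphi-\mathbf 1_{|x|>R})(p_2-cp_1)\leq0$. Integrating, as in the Neyman--Pearson lemma, we get $\int\varphi\,p_2\leq\Pi(R/\sqrt2)$.

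It remains to prove that $\Pi(R/\sqrt2)^2\leq\Pi(R)$. The function $V(z):=-\ln\Pi(\sqrt z)$ vanishes at $0$, and
\[
\frac1{V'(z)}=2\sqrt z\,e^{z/2}\int_{\sqrt z}^\infty e^{-x^2/2}\,dx=2\int_0^\infty e^{-v-v^2/(2z)}\,dv
\]
increases with $z$. So $V$ is concave, and $V(R^2)\leq2V(R^2/2)$, which is the required inequality.

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{CEGGP17}

\bibitem[BC16]{BC} G.~Bastin and J.-M.~Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.

\bibitem[BCH23]{BCH23} G.~Bastin, J.-M.~Coron and A.~Hayat, Diffusion and robustness of boundary feedback stabilization of hyperbolic systems, \emph{Math. Control Signals Systems} 35 (2023). arXiv:2212.04879.

\bibitem[BCH25]{BCH25} G.~Bastin, J.-M.~Coron and A.~Hayat, The usefulness of viscosity for the robustness of boundary feedback control of an unstable fluid flow system, \emph{Automatica} (2025).

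\bibitem[BCH26]{BCH26} G.~Bastin, J.-M.~Coron and A.~Hayat, Global boundary stabilization of 1d systems of scalar conservation laws, arXiv:2604.05054 (2026).

\bibitem[BeC81]{BeC} Ph.~B\'enilan and M.~G.~Crandall, Regularizing effects of homogeneous evolution equations, in \emph{Contributions to Analysis and Geometry}, Johns Hopkins Univ. Press, 1981.

\bibitem[CL26]{CL} E.~Cerpa and F.~Labra, Effect of a fourth-order diffusion term on the robustness of the transfer function stability for hyperbolic systems, arXiv:2611.05845 (2026).

\bibitem[CBA08]{CBA} J.-M.~Coron, G.~Bastin and B.~d'Andr\'ea-Novel, Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems, \emph{SIAM J. Control Optim.} 47 (2008).

\bibitem[CEGGP17]{CEGGP} J.-M.~Coron, S.~Ervedoza, S.~S.~Ghoshal, O.~Glass and V.~Perrollaz, Dissipative boundary conditions for $2\times2$ hyperbolic systems of conservation laws for entropy solutions in BV, \emph{J. Differential Equations} 262 (2017).

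\bibitem[CN15]{CN} J.-M.~Coron and H.-M.~Nguyen, Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems, \emph{SIAM J. Math. Anal.} 47 (2015).

\bibitem[CIL92]{CIL} M.~G.~Crandall, H.~Ishii and P.-L.~Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem[Daf16]{Daf} C.~M.~Dafermos, \emph{Hyperbolic Conservation Laws in Continuum Physics}, 4th ed., Springer, 2016.

\bibitem[DM85]{DM} R.~J.~DiPerna and A.~Majda, The validity of nonlinear geometric optics for weak solutions of conservation laws, \emph{Comm. Math. Phys.} 98 (1985).

\bibitem[Eva10]{Ev} L.~C.~Evans, \emph{Partial Differential Equations}, 2nd ed., Amer. Math. Soc., 2010.

\bibitem[HV93]{HV} J.~K.~Hale and S.~M.~Verduyn Lunel, \emph{Introduction to Functional Differential Equations}, Springer, 1993.

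\bibitem[LSU68]{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem[Li94]{Li} T.-T.~Li, \emph{Global Classical Solutions for Quasilinear Hyperbolic Systems}, Masson and Wiley, 1994.

\bibitem[MBA26]{MBA} W.~Michiels, F.~Bribiesca-Argomedo and J.~Auriol, On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves, arXiv:2603.20877 (2026).

\bibitem[Ros92]{Ros} L.~Rosier, Homogeneous Lyapunov function for homogeneous continuous vector field, \emph{Systems Control Lett.} 19 (1992).

\end{thebibliography}
\end{document}
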